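# Representation costs of strided CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear convolutional neural network (CNN) with full-size kernels and constant resolution, Godfrey et al. showed that weight decay acts as a Schatten penalty on each Fourier frequency separately. We determine the penalty for networks with arbitrary strides, where aliasing couples the frequencies. For every depth, width and number of outputs, it is given by a system of matrix geometric mean equations on a tree. This system can be solved by a contracting iteration, but in general not by radicals. We also find the penalty at large depth up to a bounded error. With one strided layer, the rank that appears at constant resolution is replaced by a sum of powers of Harder–Narasimhan slopes. The same penalty is the exact cost of a linear predictor in a sufficiently wide strided ReLU network with free biases on a bounded domain.

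## 1 Introduction

Weight decay penalizes the parameters of a network, and its effect on the learned function depends on the architecture. This effect is measured by the *representation cost*, the least squared norm of weights computing a given function. The main theorem of Godfrey et al. [God+22, §4] computes it for linear CNNs of depth $L$ with several channels and outputs. Up to normalization, a predictor with Fourier blocks $\hat v_\omega$ costs $L\sum_\omega\sum_i\sigma_i(\hat v_\omega)^{2/L}$, where $\sigma_i$ denotes singular values.

That theorem requires every hidden layer to have the resolution of the input, whereas image classifiers almost always subsample. The obstacle is the aliasing formula: if a signal $h$ is restricted to a coarser grid $G'$, then
$$\widehat{(h|_{G'})}_t=\operatorname*{avg}_{\omega\in t}\hat h_\omega,\tag{1.1}$$
where $\omega$ runs over the frequencies that agree with $t$ on $G'$. Frequencies therefore merge as they pass through the network, and share all later weights. The problem no longer splits into independent matrix factorizations.

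We solve the coupled problem. To our knowledge the following results are new.

- We give the exact cost for any sequence of strides, and show that the resulting equivalence of optimization problems also holds for local minima (Theorem 4.3).
- We show that with two outputs the cost need not be expressible by radicals (Proposition 4.7).
- We show that the cost is $L$ times an invariant of the column spaces of the $\hat v_\omega$, plus $O(1)$, and evaluate this invariant for one strided layer (Theorem 4.9).
- We show that the exact cost of a linear predictor persists for ReLU networks, and obtain a lower bound allowing max pooling (Theorem 4.10).

## 2 Related work

**Representation cost of linear CNNs**: The frequency space method comes from [GLSS18]. It was developed in [DKS21], for group convolutions in [Law+22], and for several channels and outputs in [God+22], which is the closest earlier result. These formulas concern constant resolution. Small kernels in two-layer networks are treated in [JRG22], a direction we do not pursue. The function spaces and critical points of strided networks are studied in [KMST23]. Mixed $\ell_{p,q}$ penalties arise from sparsely connected scalar-output networks in [DKS21], and our Proposition 4.6 is an iterated form of that phenomenon.

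**Nonlinear networks**: Bounding the cost through a factorization of the Jacobian is an idea of [Jac23]. It was applied to CNNs in [WJ24], which also gives a large-depth upper bound for networks with down- and up-sampling. We combine this idea with an inequality that is sharp for strided networks at every depth.

**Balanced weights**: Balancedness was introduced for linear networks in [ACH18]. Its connection with norm minimization is an instance of Kempf–Ness theory [KN79, Kin94], made explicit for fully connected networks in [LM25]. Our proof is direct. Contracting a geometric mean equation in the Thompson metric is a technique we take from [LP12].

**Filtrations**: Harder–Narasimhan filtrations [HN75] of vector spaces carrying several filtrations appear in [FW94]. Our compactness argument over orthonormal frames is modeled on the finiteness proof for Brascamp–Lieb constants in [BCCT08].

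## 3 The discrete Fourier transform of a strided CNN

Let $G=\mathbb Z/H\times\mathbb Z/W$ and $L\ge2$. Fix subgroups
$$G=G_0\supseteq G_1\supseteq\dots\supseteq G_{L-1}\supseteq G_L=0$$
and channel numbers $C=C_0,C_1,\dots,C_L=K$. Layer $l$ has a kernel $w^l:G_{l-1}\to\mathbb R^{C_l\times C_{l-1}}$ and acts by
$$h\mapsto(w^l*h)|_{G_l},\qquad (w^l*h)(g)=\sum_{g'\in G_{l-1}}w^l(g-g')h(g').\tag{3.1}$$
The network $f$ is the composition of these layers. Stride 2 means $G_l=2G_{l-1}$, and the last layer is an arbitrary dense layer. The networks of [God+22] are those with $G_{L-1}=G$. We write $|\cdot|$ for the Euclidean norm and $|w|^2=\sum_l|w^l|^2$.

For a function $a$ on $G_l$ and a character $t\in\hat G_l$, put $\hat a_t=\sum_{g\in G_l}a(g)\overline{t(g)}$. Then $|a|^2=\operatorname{avg}_t|\hat a_t|^2$, and $a$ is real exactly when $\hat a_{\bar t}=\overline{\hat a_t}$ for all $t$.

The **aliasing tree** has vertex set $\hat G_0\sqcup\dots\sqcup\hat G_L$. The parent $t'$ of $t\in\hat G_l$ is its restriction to $G_{l+1}$. The leaves are the input frequencies, and vertices with $0<l<L$ are called *inner*. We write $\omega\in t$ if the leaf $\omega$ descends from $t$. The edge from $t\in\hat G_l$ to $t'$ carries the matrix $\hat w_t:=\hat w^{l+1}_t$.

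For $v:G\to\mathbb R^{K\times C}$, define
$$E_t=\sum_{\omega\in t}\operatorname{ran}\hat v_\omega\subseteq\mathbb C^K,$$
except that $E_t=\mathbb C^K$ at the root. All proofs are in Appendix A.

**Lemma 3.2.** *Extend the kernels by zero to $G$ and let $v=v(w)=w^L*\dots*w^1$. Then*
$$f(x)=(v*x)(0),\qquad \hat v_\omega=\hat w^L_{\omega|G_{L-1}}\cdots\hat w^2_{\omega|G_1}\hat w^1_\omega.$$
*A given $v$ is realizable in this way if and only if $\dim E_t\le C_l$ for every inner vertex $t\in\hat G_l$.*

**Remark 3.3.** Fixed scalar filters, such as those of average pooling, commute with the kernels. A network containing them is a network (3.1) applied to $m*x$, where $m$ is the convolution of all the filters. Theorem 4.3 therefore covers linear pooling, after replacing the inputs $x$ by $m*x$.

## 4 Regularized optimization problems on the aliasing tree

Let $\lambda>0$ and let $\mathcal L$ be any real function of the predictor, for example a supervised or contrastive training loss. We consider
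$$\min_w\ \mathcal L(v(w))+\lambda|w|^2.\tag{4.1}$$

Write $A^+$ for the pseudoinverse and $A^{+/2}=(A^+)^{1/2}$. If $A,B\succeq0$ and $\operatorname{ran}B\subseteq\operatorname{ran}A$, their *geometric mean* is
$$A\mathbin{\#}B=A^{1/2}(A^{+/2}BA^{+/2})^{1/2}A^{1/2}.$$
If their ranges agree, their *Thompson distance* is $d(A,B)=\min\{r\ge0:e^{-r}B\preceq A\preceq e^rB\}$.

**Definition 4.2.** A family $P=(P_t)$ of positive semidefinite $K\times K$ matrices is **admissible** for $v$ if $\operatorname{ran}P_t=E_t$ for all $t$, with $P_\omega=\hat v_\omega\hat v_\omega^*$ at the leaves and $P_t=I$ at the root. The map $\Phi$ updates the inner vertices by
$$\Phi(P)_t=P_{t'}\mathbin{\#}\operatorname*{avg}_{c:\,c'=t}P_c.$$
The distance between admissible families is
$$\Delta(P,\tilde P)=\max_{0<l<L}\ \max_{t\in\hat G_l}\frac{d(P_t,\tilde P_t)}{\sin(\pi l/L)}.$$
Weights are **balanced** if $\hat w_t^*\hat w_t=\operatorname{avg}_{c:\,c'=t}\hat w_c\hat w_c^*$ at every inner vertex.

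**Theorem 4.3.** *Let $v:G\to\mathbb R^{K\times C}$.*

*(a) The map $\Phi$ contracts $\Delta$ by the factor $\cos(\pi/L)$ and has a unique admissible fixed point $P$. Define*
$$R(v)=L\operatorname*{avg}_{t\in\hat G_{L-1}}\operatorname{tr}P_t.$$

*(b) If $v$ is realizable, then $\min\{|w|^2:v(w)=v\}=R(v)$, regardless of the widths. The minimizers are exactly the balanced weights realizing $v$. They are unique up to substitutions $\hat w_t\mapsto O_{t'}^*\hat w_tO_t$, where the $O_t$ are unitary, $O_{\bar t}=\overline{O_t}$, and $O_t=I$ at the leaves and root.*

*(c) Weights $w$ are a global (respectively local) minimizer of (4.1) if and only if they are balanced and $v(w)$ is a global (respectively local) minimizer of*
$$\min_{v\text{ realizable}}\ \mathcal L(v)+\lambda R(v).$$
*If $\mathcal L$ is differentiable, every stationary point of (4.1) satisfies $|w|^2=R(v(w))$.*

When $G_{L-1}=G$, the fixed point at the ancestor of $\omega$ in $\hat G_l$ is $(\hat v_\omega\hat v_\omega^*)^{1-l/L}$ for $l<L$. Hence $R(v)=L\operatorname{avg}_\omega\sum_i\sigma_i(\hat v_\omega)^{2/L}$, which is the theorem of [God+22] in our normalization of the Fourier transform.

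The proof rests on a sharp Hölder inequality for products of nested block diagonal matrices, which need not be convolutions. Consider complex matrices made of equally sized blocks indexed by $G\times G$. Such a matrix has **level $l$** if its $(g,g')$ block vanishes whenever $g-g'\notin G_l$. Let $\mathbb E_l$ be the operation setting those blocks to zero. Put $\tau=\operatorname{tr}/|G|$ and $\|A\|^2=\tau(A^*A)$.

**Lemma 4.4.** *For any such matrix $V$ there is a unique sequence of positive semidefinite matrices $P_0=VV^*,P_1,\dots,P_L=I$ such that, for $0<l<L$, $P_l$ has level $l$ and*
$$\operatorname{ran}P_l=\operatorname{ran}\mathbb E_l(VV^*),\qquad P_l=P_{l+1}\mathbin{\#}\mathbb E_lP_{l-1}.$$
*Put $R(V)=L\,\tau(P_{L-1})$. If $V=A_L\cdots A_1$ with $A_l$ of level $l-1$, then*
$$R(V)\le L\prod_l\|A_l\|^{2/L}\le\sum_l\|A_l\|^2.$$
*The outer terms are equal if and only if $A_{l+1}^*A_{l+1}=\mathbb E_l(A_lA_l^*)$ for $0<l<L$, and such a factorization exists.*

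**Remark 4.5.** Neither this lemma nor the attainment argument in Appendix A.3 uses commutativity of $G$. With right cosets defining the levels, $R(V)$ is therefore also the cost of any realizable predictor in a group CNN on a finite group, subsampled along any chain of subgroups.

### 4.1 $K=1$ and $K=2$: closed forms

**Proposition 4.6.** *Let $K=1$. Set $N_\omega=|\hat v_\omega|^2$ at the leaves and $N_t=(\operatorname{avg}_{c:\,c'=t}N_c)^{l/(l+1)}$ at inner vertices $t\in\hat G_l$. Then $R(v)=L\operatorname{avg}_{t\in\hat G_{L-1}}N_t$.*

For instance, if layer $a<L$ is the only strided hidden layer, then
$$R(v)=L\operatorname*{avg}_{t\in\hat G_a}\Big(\operatorname*{avg}_{\omega\in t}|\hat v_\omega|^{2/a}\Big)^{a/L}.$$
Sparsity among aliases is thus governed by the position of the stride, and sparsity between alias classes by the total depth. A frequency is cheaper when its aliases are already in use.

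With two outputs, the singular values of every $K\times n$ matrix can still be expressed by radicals. The cost cannot.

**Proposition 4.7.** *Let $L=3$, $G=G_1=(\mathbb Z/2)^2$, $G_2=0$, $C=1$ and $K=2$. If the four column vectors $\hat v_\omega$ are $(1,1)$, $(1,-1)$, $(14/9,0)$ and $(0,7/4)$, then $R(v)$ is not expressible by radicals over $\mathbb Q$.*

### 4.2 $L\to\infty$: Harder–Narasimhan slopes

Fix grids $G=\Gamma_1\supsetneq\dots\supsetneq\Gamma_m$. Suppose the list $G_0,\dots,G_{L-1}$ consists of $L_s\ge1$ copies of each $\Gamma_s$, and put $\theta_s=L_s/L$. The **reduced tree** keeps the root and the first copy of each $\hat\Gamma_s$. Its parent map is written $p$.

A *weighted flag* of an $r$-dimensional space $E$ is a complete flag $0=F_0\subset\dots\subset F_r=E$ together with real weights $x_1\ge\dots\ge x_r$. Flags $F$ of $E$ and $F'$ of $E'\supseteq E$ have *relative position*
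$$\pi(i)=\min\{j:F_i\subseteq F_{i-1}+F'_j\}.$$

**Definition 4.8.** The **aliased rank** of $v$ is
$$\operatorname{rk}_\theta(v)=\inf\ \prod_{s=1}^m\Bigg(\operatorname*{avg}_{t\in\hat\Gamma_s}\sum_{i=1}^{\dim E_t}\exp\frac{x_{t,i}-x_{p(t),\pi_t(i)}}{\theta_s}\Bigg)^{\theta_s}.$$
The infimum is over weighted flags of all the $E_t$ in the reduced tree, with zero weights at the leaves and root. Here $\pi_t$ is the relative position of the flags at $t$ and $p(t)$.

This quantity depends on $v$ only through the subspaces $E_\omega$, and is at most $K$.

**Theorem 4.9.** *(a) There is a constant $\gamma$, depending only on $v$ and the $\Gamma_s$, such that for all $L_1,\dots,L_m$,*
$$e^{-\gamma/L}\operatorname{rk}_\theta(v)\le R(v)/L\le e^{\gamma/L}\operatorname{rk}_\theta(v).$$
*In particular $R(v)=L\operatorname{rk}_\theta(v)+O(1)$, uniformly in the positions of the strides.*

*(b) Let $m=2$. For $t\in\hat\Gamma_2$ and a subspace $F\subseteq E_t$, put $\deg F=\operatorname{avg}_{\omega\in t}\dim(F\cap E_\omega)$. Let $M_t$ be the least concave majorant of the points $(\dim F,\deg F)$, and let $\mu_{t,i}=M_t(i)-M_t(i-1)$ be its slopes. Then*
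$$\operatorname{rk}_\theta(v)=\operatorname*{avg}_{t\in\hat\Gamma_2}\sum_{i=1}^{\dim E_t}\mu_{t,i}^{\theta_1}.$$

Without strides the aliased rank is $\operatorname{avg}_\omega\operatorname{rank}\hat v_\omega$. With strides, even the full list of dimensions $\dim E_t$ does not determine it. For distinct lines $\ell,\ell'$, four aliases with column spaces $\ell,\ell,\ell,\ell'$ contribute $(3/4)^{\theta_1}+(1/4)^{\theta_1}$. With column spaces $\ell,\ell,\ell',\ell'$ they contribute the strictly larger $2(1/2)^{\theta_1}$.

### 4.3 Nonlinear networks

For $l<L$, replace (3.1) by $h\mapsto\varphi_l(w^l*h)|_{G_l}$, where $\varphi_l$ is a translation equivariant, $\kappa_l$-Lipschitz self-map of $\mathbb R^{G_{l-1}\times C_l}$. A ReLU with an unpenalized bias for each channel has $\kappa_l=1$. Following it with max pooling over $n$ pixels allows $\kappa_l=\sqrt n$. Put $\kappa=\prod_l\kappa_l$, and let $\tilde f(x)(g)=f(x(\cdot+g))$ collect the outputs on all translates of $x$.

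**Theorem 4.10.** *For almost every $x$, the Jacobian of $\tilde f$ satisfies $R(J_{\tilde f}(x))\le\kappa^{2/L}|w|^2$. In particular, if $f(x)=(v*x)(0)+\mathrm{const}$ on a nonempty open translation invariant set $\mathcal X$, then $R(v)\le\kappa^{2/L}|w|^2$. If $\mathcal X$ is also bounded and $v$ is realizable as in Lemma 3.2, the minimum of $|w|^2$ over ReLU networks with this property is exactly $R(v)$.*

## 5 Limitations and open questions

Like [God+22], we assume full-size kernels, circular padding and no skip connections. We describe minimizers and stationary points, and make no claim about which of them gradient descent selects. For nonlinear target functions we have only a lower bound. With two or more strided layers and several outputs, the aliased rank is given by a variational formula, and we do not know a description as explicit as Theorem 4.9(b).

## A Proofs

### A.1 Proof of Lemma 3.2

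If a kernel $a$ is supported on $G_l$, then $(a*h)|_{G_l}=a*(h|_{G_l})$. All restrictions can therefore be postponed to the end of the network, giving $f(x)=(v*x)(0)$. The convolution theorem gives the formula for $\hat v_\omega$.

For an inner vertex $t\in\hat G_l$, the space $E_t$ lies in the range of the $K\times C_l$ matrix $\hat w^L_{t|G_{L-1}}\cdots\hat w^{l+1}_t$. Hence $\dim E_t\le C_l$.

Conversely, assume these inequalities. Since $E_{\bar t}=\overline{E_t}$, we can choose $K\times C_l$ matrices $U_t$ with range $E_t$ and $U_{\bar t}=\overline{U_t}$. For $t=\bar t$ this uses the fact that a conjugation invariant subspace has a real basis. Take $U_\omega=\hat v_\omega$ at the leaves and $U_t=I$ at the root. Then $\hat w_t=U_{t'}^+U_t$ defines real kernels. As $E_t\subseteq E_{t'}$, we have $U_{t'}\hat w_t=U_t$, so these kernels realize $v$. ∎

### A.2 Proof of Lemma 4.4

We use the following standard properties of the geometric mean [Bha07, Ch. 4]. The semidefinite versions follow by restricting to $\operatorname{ran}A$ and using continuity in $B$.

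- $A\mathbin{\#}B$ is the unique $X\succeq0$ with $\operatorname{ran}X\subseteq\operatorname{ran}A$ and $XA^+X=B$. Its range is $\operatorname{ran}B$.
- The mean is monotone in both arguments, and $(aA)\mathbin{\#}(bB)=\sqrt{ab}\,(A\mathbin{\#}B)$ for $a,b>0$. Consequently
$$d(A\mathbin{\#}B,\tilde A\mathbin{\#}\tilde B)\le\tfrac12d(A,\tilde A)+\tfrac12d(B,\tilde B).\tag{A.1}$$

The map $\mathbb E_l$ is positive and trace preserving. It satisfies $\mathbb E_l\mathbb E_{l-1}=\mathbb E_l$ and commutes with left and right multiplication by matrices of level $l$. By positivity it does not increase $d$, and so it preserves equality of ranges of positive semidefinite matrices.

Also $\operatorname{ran}A\subseteq\operatorname{ran}\mathbb E_lA$ for $A\succeq0$. Indeed, if $(\mathbb E_lA)z=0$, the part $z_S$ of $z$ on each coset $S$ of $G_l$ satisfies $z_S^*Az_S=0$, whence $Az=0$.

**Step 1: contraction.** Call a sequence $(P_l)$ admissible if it satisfies all conditions of the lemma except possibly the mean equation. By the facts above, $\Phi(P)_l=P_{l+1}\mathbin{\#}\mathbb E_lP_{l-1}$ is defined and gives another admissible sequence.

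For two admissible sequences let $\Delta=\max_{0<l<L}d(P_l,\tilde P_l)/\sin(\pi l/L)$. The sequences agree at $l=0$ and $l=L$, so (A.1) gives
$$d(\Phi(P)_l,\Phi(\tilde P)_l)\le\frac\Delta2\Big(\sin\frac{\pi(l+1)}L+\sin\frac{\pi(l-1)}L\Big)=\Delta\cos\frac\pi L\,\sin\frac{\pi l}L.$$
Thus $\Phi$ contracts by $\cos(\pi/L)$ and has at most one fixed point.

**Step 2: a balanced factorization gives the fixed point.** Suppose $V=A_L\cdots A_1$ is balanced, meaning $A_{l+1}^*A_{l+1}=\mathbb E_l(A_lA_l^*)$ for $0<l<L$. Put $U_l=A_L\cdots A_{l+1}$, with $U_L=I$, and $P_l=U_lU_l^*$. Both have level $l$. We claim
$$\operatorname{ran}A_l\subseteq\operatorname{ran}U_l^*\qquad(1\le l\le L).\tag{A.2}$$
This is clear for $l=L$. If it holds for $l+1$, then $U_{l+1}$ is injective on $\operatorname{ran}A_{l+1}$, so $\ker U_l=\ker A_{l+1}$. Therefore
$$\operatorname{ran}U_l^*=\operatorname{ran}A_{l+1}^*A_{l+1}=\operatorname{ran}\mathbb E_l(A_lA_l^*)\supseteq\operatorname{ran}A_l,$$
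which proves the claim.

Fix $0<l<L$, and write $U=U_{l+1}$ and $S=A_{l+1}A_{l+1}^*$. Then
$$P_{l+1}=UU^*,\qquad P_l=USU^*,\qquad \mathbb E_lP_{l-1}=U_l\,\mathbb E_l(A_lA_l^*)\,U_l^*=US^2U^*.$$
The matrix $U^*(UU^*)^+U$ is the orthogonal projection onto $\operatorname{ran}U^*$, which contains $\operatorname{ran}S$ by (A.2). Hence $P_lP_{l+1}^+P_l=\mathbb E_lP_{l-1}$, which is the mean equation.

Moreover $\operatorname{ran}P_l=\operatorname{ran}US=\operatorname{ran}\mathbb E_lP_{l-1}$. Induction on $l$ gives $\operatorname{ran}P_l=\operatorname{ran}\mathbb E_l(VV^*)$. So $(P_l)$ is the unique fixed point. Taking traces in the balance equations shows that all $\|A_l\|$ agree, and thus
$$\sum_l\|A_l\|^2=L\|A_L\|^2=L\,\tau(P_{L-1})=R(V).$$

**Step 3: minimizers are balanced.** Factorizations exist: take $A_1=V$ and the other factors equal to $I$. Given any factorization, compactness provides a minimizer of $\sum\|A_l\|^2$ among those with the same dimensions.

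Set $Z=\mathbb E_l(A_lA_l^*)-A_{l+1}^*A_{l+1}$, a Hermitian matrix of level $l$. The deformation
$$A_l\mapsto e^{\epsilon Z}A_l,\qquad A_{l+1}\mapsto A_{l+1}e^{-\epsilon Z}\tag{A.3}$$
preserves the levels and the product. The derivative of $\sum\|A_l\|^2$ at $\epsilon=0$ is $2\tau(Z^2)$, so $Z=0$ at a minimizer.

By Step 2, the fixed point exists, the minimum is $R(V)$, and the minimizers are exactly the balanced factorizations. For $V\ne0$, rescaling the factors to have equal norms gives the product bound. For $V=0$ that bound is trivial. The remaining inequality is AM–GM. ∎

### A.3 Proofs of Theorems 4.3 and 4.10

*Proof of Theorem 4.3.* Associate to a kernel $a$ the convolution matrix with blocks $a(g-g')$. This matrix has norm $|a|$, and has level $l$ exactly when $a$ is supported on $G_l$. In that case the Fourier transform block diagonalizes it, with blocks $\hat a_{\omega|G_l}$. Under this correspondence $\tau$ becomes the average trace, and by (1.1) $\mathbb E_l$ becomes averaging over children. The two notions of $\Phi$, of $\Delta$ and of balance therefore agree.

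(a) Let $V$ be the matrix of $v$. The iteration started at $P_l=\mathbb E_l(VV^*)$, $0<l<L$, stays within convolution matrices and converges to the fixed point of Lemma 4.4. That fixed point thus consists of convolution matrices. This proves (a), with $R(v)=R(V)$.

(b) By compactness there is a minimizer among real kernels of the given widths. For real kernels, $Z$ and $e^{\epsilon Z}$ in (A.3) are real convolution matrices. So the minimizer is balanced, and Lemma 4.4 gives its cost and the description of all minimizers.

For balanced $w$, let $U_t$ be the product of the edge matrices from the root down to $t$. By Step 2 and (A.2), $U_tU_t^*=P_t$ and $\hat w_t=U_{t'}^+U_t$. A second minimizer also has $\tilde U_t\tilde U_t^*=P_t$, so $\tilde U_t=U_tO_t$ with $O_t$ unitary. We may take $O_{\bar t}=\overline{O_t}$, since both matrices are real when $t=\bar t$, and $O_t=I$ at the leaves and root. The edge matrices of the second minimizer are then $O_{t'}^*\hat w_tO_t$.

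(c) Denote the two objectives by $\mathcal J(w)$ and $\mathcal I(v)$. By (b), $\mathcal J(w)\ge\mathcal I(v(w))$, with equality exactly for balanced $w$. Since (A.3) fixes $v$, local minimizers and stationary points of $\mathcal J$ are balanced. This proves the assertions on global minimizers and stationary points. By continuity of $w\mapsto v(w)$, it also proves the "if" direction for local minimizers.

For the converse we need continuity of $R$. Running two networks side by side gives $R(v+u)\le R(v)+R(u)$. Applying the product bound to the factorization with $L-1$ identity factors gives $R(u)\le LK|u|^{2/L}$. Hence $R$ is continuous.

Let $w$ be a local minimizer, and suppose there are realizable $v_n\to v(w)$ with $\mathcal I(v_n)<\mathcal I(v(w))$. Choose balanced $w_n$ realizing $v_n$. As $|w_n|^2\to R(v(w))$, a subsequence converges to minimum-norm weights for $v(w)$. One substitution from (b) carries this limit to $w$. Applying it to the subsequence gives weights converging to $w$ with objective $\mathcal I(v_n)<\mathcal J(w)$, a contradiction. ∎

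*Proof of Theorem 4.10.* Extend $\varphi_l$ to signals on $G$ by applying it on each coset of $G_{l-1}$. Equivariance makes this independent of the choice of coset representatives. On $G$, define $h^0=x$, $z^l=w^l*h^{l-1}$ and $h^l=\varphi_l(z^l)$. The map $x\mapsto z^L$ is $G$-equivariant with $z^L(0)=f(x)$, so it equals $\tilde f$.

By Rademacher's theorem, all $z^l$ and $h^l$ are differentiable at almost every $x$. At such a point, for each coset $S$ of $G_{l-1}$ and each direction $\xi$,
$$|(J_{h^l}\xi)_S|\le\kappa_l|(J_{z^l}\xi)_S|.$$
Thus $(J_{z^l}\xi)_S\mapsto(J_{h^l}\xi)_S$ is a well-defined linear map, which we extend by zero on the orthogonal complement of its domain. Together these maps give $J_{h^l}=Y_lJ_{z^l}$, where $Y_l$ has level $l-1$ and operator norm at most $\kappa_l$.

Let $A_l$ be $Y_l$ times the matrix of $w^l$, with $Y_L=I$. Then $J_{\tilde f}=A_L\cdots A_1$, and the product bound in Lemma 4.4 followed by AM–GM gives the first claim. On $\mathcal X$ we have $J_{\tilde f}=V$, which gives the second.

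For the last claim, take optimal linear weights. Choose the biases successively so large that every preactivation is positive on the bounded set $\mathcal X$. Each ReLU then acts as the identity. ∎

### A.4 Proof of Theorem 4.9

We first remove the vertices between strides. For an admissible family $Q$ on the reduced tree, put
$$T_s(Q)=\operatorname*{avg}_{t\in\hat\Gamma_s}\sum_i\sigma_i\big(Q_{p(t)}^{+/2}Q_t^{1/2}\big)^{2/L_s}.$$

**Lemma A.4.** *We have $R(v)=L\min_Q\prod_sT_s(Q)^{\theta_s}=\min_Q\sum_sL_sT_s(Q)$. Both minima are attained at the restriction of the fixed point $P$.*

*Proof.* Given $Q$, put $B_t=Q_{p(t)}^{+/2}Q_t^{1/2}$. At the leaves use $Q_{p(\omega)}^{+/2}\hat v_\omega$ instead, which has the same nonzero singular values. The product of these matrices from the root to $\omega$ is $\hat v_\omega$. A singular value decomposition splits $B_t$, for $t\in\hat\Gamma_s$, into $L_s$ factors, each of squared norm $\sum_i\sigma_i(B_t)^{2/L_s}$. These define complex kernels on $\Gamma_s$, and Lemma 4.4 gives
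$$R(v)\le L\prod_sT_s^{\theta_s}\le\sum_sL_sT_s.$$

Conversely, take balanced weights with hidden widths $K$, so that $P_t=U_tU_t^*$. For $Q=P$, the matrix $B_t$ has the same nonzero singular values as $U_{p(t)}^+U_t$. By (A.2), the latter is the product of the $L_s$ edge matrices between $p(t)$ and $t$. The Schatten–Hölder inequality with AM–GM [God+22, App. C] states that
$$n\sum_i\sigma_i(X_n\cdots X_1)^{2/n}\le\sum_j|X_j|^2.$$
It yields $\sum_sL_sT_s(P)\le|w|^2=R(v)$. ∎

*Proof of (a).* We may assume $v\ne0$, and we ignore vertices with $E_t=0$, which contribute nothing. No constant below depends on the $L_s$ or on the flag weights.

Changing all singular values by at most a factor $\gamma$ changes $\prod T_s^{\theta_s}$ by at most a factor $\gamma^{2m/L}$. We may therefore replace each leaf matrix $Q_\omega$ by the orthogonal projection onto $E_\omega$.

A *frame* $u=(u_t)$ is a choice of ordered orthonormal basis for each $E_t$, written as the columns of a matrix. Frames form a compact set. Our families are now exactly those of the form
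$$Q_t=u_tD_t^2u_t^*,\qquad D_t=\operatorname{diag}(e^{Lx_{t,i}/2}),$$
with each $x_t$ nonincreasing, and zero at the leaves and root. The relevant singular values are those of
$$B_t(u,x)=D_{p(t)}^{-1}\,u_{p(t)}^*u_t\,D_t.$$
Let $\Psi(u,x)=\prod T_s^{\theta_s}$. Let $\Psi_\infty(u,x)$ be the product in Definition 4.8 for the flags spanned by $u$. We must compare their infima.

*A fixed frame.* Let $F,F'$ be the flags at $t$ and $p(t)$, in relative position $\pi$. Choose $z_i\in(F_i\cap F'_{\pi(i)})\setminus F_{i-1}$. Minimality of $\pi(i)$ gives $z_i\notin F'_{\pi(i)-1}$.

The map $\pi$ is injective. Indeed, if $k<i$ and $\pi(k)=\pi(i)$, then some $z_i-az_k$ lies in $F'_{\pi(i)-1}$, again contradicting minimality. So $(z_i)$ is a basis adapted to $F$, and it extends to a basis adapted to $F'$ with $z_i$ in position $\pi(i)$. In particular
$$\dim(E_t\cap F'_j)=\#\{i:\pi(i)\le j\}.\tag{A.5}$$
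It also follows that $u_{p(t)}^*u_t=X'\Pi X$, where $X,X'$ are invertible upper triangular matrices and $\Pi e_i=e_{\pi(i)}$. Thus
$$B_t=(D_{p(t)}^{-1}X'D_{p(t)})\,(D_{p(t)}^{-1}\Pi D_t)\,(D_t^{-1}XD_t).$$
The weights are nonincreasing, so these conjugations do not enlarge any entry of an upper triangular matrix. The outer factors and their inverses are therefore bounded.

Let $\rho_{t,i}(u,x)$ be the decreasing rearrangement of the numbers $e^{L(x_{t,i}-x_{p(t),\pi(i)})/2}$. These are the singular values of the middle factor, so
$$\gamma(u)^{-1}\rho_{t,i}(u,x)\le\sigma_i(B_t(u,x))\le\gamma(u)\rho_{t,i}(u,x).\tag{A.6}$$
Substituting $\rho_{t,i}$ for $\sigma_i$ turns $\Psi$ into $\Psi_\infty$.

*Upper bound.* The function $\Psi_\infty$ depends on $u$ only through $(\pi_t)$, which takes finitely many values. Choose one frame for each value. Then (A.6) gives $\inf\Psi\le e^{\gamma/L}\inf\Psi_\infty$.

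*Lower bound.* Each frame $u^0$ has a neighborhood on which every minor of every $u_{p(t)}^*u_t$ has modulus at least half its modulus at $u^0$. Diagonal scaling preserves these inequalities, so they hold for the minors of $B_t(u,x)$ and $B_t(u^0,x)$, for all $x$.

The Euclidean norm of the array of $k\times k$ minors of a matrix is comparable to $\sigma_1\cdots\sigma_k$, with constants depending only on its size. Applying (A.6) at $u^0$, we obtain $\eta\in(0,1]$ such that, throughout the neighborhood and for all $k$,
$$\prod_{i\le k}\sigma_i(B_t(u,x))\ge\prod_{i\le k}\big(\eta\,\rho_{t,i}(u^0,x)\big).$$
Such inequalities between partial products of decreasing sequences imply the same inequality between sums of $q$-th powers, for every $q>0$ [Bha97, §II.3]. Hence
$$\Psi(u,x)\ge\eta^{2m/L}\,\Psi_\infty(u^0,x)\ge\eta^{2m/L}\operatorname{rk}_\theta(v).$$
Finitely many of these neighborhoods cover all frames, so $\eta$ can be chosen uniformly. ∎

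*Proof of (b).* Fix weighted flags, and for $t\in\hat\Gamma_2$ put $n_{t,j}=\deg F_{t,j}-\deg F_{t,j-1}$. By (A.5), the product in Definition 4.8 is
$$\Big(\operatorname*{avg}_t\sum_jn_{t,j}e^{-x_{t,j}/\theta_1}\Big)^{\theta_1}\Big(\operatorname*{avg}_t\sum_je^{x_{t,j}/\theta_2}\Big)^{\theta_2}.$$
The partial sums of $n_{t,j}$ are at most those of $\mu_{t,j}$, and the totals agree. Since $e^{-x_{t,j}/\theta_1}$ is nondecreasing in $j$, summation by parts shows that replacing $n$ by $\mu$ does not increase the product. Hölder's inequality then bounds it below by $\operatorname{avg}_t\sum_j\mu_{t,j}^{\theta_1}$.

For equality we use the usual construction of the Harder–Narasimhan filtration. Every corner of the graph of $M_t$ is attained by a subspace. The degree is supermodular:
$$\deg(F+F')+\deg(F\cap F')\ge\deg F+\deg F'.$$
Suppose $F,F'$ attain corners of dimensions $a<b$, and $k=a-\dim(F\cap F')>0$. Then $M_t(b+k)-M_t(b)\ge M_t(a)-M_t(a-k)$, contradicting the strict drop of slope at $a$. So these subspaces are nested, and we refine them to a complete flag.

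Every proper subspace of $E_t$ has smaller degree than $E_t$, so all slopes are positive. Put $x_{t,j}=\theta_1\theta_2\log\mu_{t,j}$. These weights are nonincreasing and constant between corners, so replacing $n$ by $\mu$ changes nothing. Both averages then equal $\operatorname{avg}_t\sum_j\mu_{t,j}^{\theta_1}$. ∎

### A.5 Proofs of Propositions 4.6 and 4.7

*Proof of Proposition 4.6.* Set $\beta_t=N_t$ on $\hat G_{L-1}$. For a child $c$ of an inner vertex $t\in\hat G_l$, set $\beta_c=\beta_tN_c/N_t^{(l+1)/l}$, with $0/0=0$. Then $\beta_t$ is the average of the $\beta_c$.

Take hidden widths 1, with $\hat w_t=\sqrt{\beta_t}$ at inner vertices and $\hat w_\omega=\sqrt{\beta_\omega}\,\hat v_\omega/|\hat v_\omega|$ at the leaves. These weights are real and balanced. Along the path $t_0=\omega,t_1,\dots$ from a leaf with $\hat v_\omega\neq0$, induction gives
$$\beta_{t_0}\cdots\beta_{t_l}=N_\omega(\beta_{t_l}/N_{t_l})^{l+1}.$$
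At $l=L-1$ this equals $|\hat v_\omega|^2$, so the weights realize $v$. By Theorem 4.3(b), $R(v)=L|w^L|^2=L\operatorname{avg}_tN_t$. ∎

*Proof of Proposition 4.7.* By Lemma A.4,
$$R(v)=\min_{Q\succ0}\ \operatorname{tr}Q+2\operatorname*{avg}_\omega(\hat v_\omega^*Q^{-1}\hat v_\omega)^{1/2},$$
and the fixed point attains the minimum. Conjugation by $\operatorname{diag}(1,-1)$ permutes the four leaf matrices. By uniqueness of the fixed point, this minimizer is diagonal.

Write $Q=r^2\operatorname{diag}(\sin^2\alpha,\cos^2\alpha)$ with $0<\alpha<\pi/2$. The objective becomes $r^2+h(\alpha)/r$, where
$$h(\alpha)=\frac1{\sin\alpha\cos\alpha}+\frac7{9\sin\alpha}+\frac7{8\cos\alpha}.$$
Thus $R(v)=3(h_0/2)^{2/3}$ with $h_0=\min h$. At a minimizer,
$$\sin^2\alpha-\cos^2\alpha-\tfrac79\cos^3\alpha+\tfrac78\sin^3\alpha=0.$$
In terms of $z=\tan(\alpha/2)\in(0,1)$ this reads $(z+2)q(z)=0$, where
$$q(z)=2z^5-4z^4-16z^3-31z^2-4z+8.$$

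The 2-adic Newton polygon of $q$ has vertices $(0,3),(2,0),(5,1)$. So over $\mathbb Q_2$ its irreducible factors have degrees 2 and 3, and the roots of the quadratic have valuation $3/2$. If $q$ were reducible over $\mathbb Q$, Gauss's lemma would give a factor $z^2+4az\pm8$ with $a\in\mathbb Z$.

The value of this factor at $-1$ must divide $q(-1)=-9$. This leaves $a\in\{0,2,3\}$ for the plus sign and $a\in\{-1,-2,-4\}$ for the minus sign. The corresponding values at $3$ are $17,41,53,-11,-23,-47$, and none divides $q(3)=-553$. Hence $q$ is irreducible.

The cubic factor over $\mathbb Q_2$ shows that 3 divides the order of the Galois group of $q$. Solvable transitive subgroups of $S_5$ have order dividing 20, so the minimizer $z_0$ is not expressible by radicals.

Finally, $h$ is a nonconstant element of $\mathbb Q(z)$ of degree at most 4. If $h_0$ were rational, $z_0$ would have degree at most 4. As $[\mathbb Q(z_0):\mathbb Q]=5$ is prime, we get $\mathbb Q(h_0)=\mathbb Q(z_0)$. So neither $h_0$ nor $R(v)$ is expressible by radicals. ∎
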